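# Reweighting by Loss Rank Leads to Global Minima: on Weighted SGD for Two-Layer ReLU Networks with Gaussian Inputs and Generic Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Weighted SGD (WSGD), in which the examples of a mini-batch receive weights, possibly negative, that depend only on the ranks of their losses. Inputs are standard Gaussian in dimension $d$. Labels are produced without noise by a fixed bias-free ReLU network of any depth with generic weights. The student is a bias-free two-layer ReLU network with $m\ge4$ neurons of bounded norm and fixed output signs.

We prove that WSGD, with its hyper-parameters redrawn at random and an arbitrarily small random perturbation, comes within $\varepsilon$ of the global minimum of the generalization error after $O(d)$ examples, from any starting point. If the teacher belongs to the student class, the last iterate converges to it at a linear rate, without over-parameterization. The constants are independent of $d$ but are not explicit. On a ten-neuron teacher, with a small norm bound, the same algorithm needs $e^{\Omega(d)}$ steps when its weights ignore the losses, even with restarts. The main tool is a rigidity property of ReLU networks: a perturbation that preserves the distribution of the loss to first order also preserves every untied slope of the residual.

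## 1 Introduction

Supervised learning seeks a parameter $W$ with small generalization error

$$R(W)=\mathbb E\,\ell(z,W).$$

For neural networks, $R$ is not convex, and it has bad local minima even with two layers and Gaussian inputs (Safran & Shamir, 2018). The outcome of training therefore depends on which minima the optimizer can leave.

The paper *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond*, cited below as [DRO], treats a mini-batch as a distribution over the data. It argues that changing this distribution helps training leave bad stationary points. It then proposes the update

$$W\leftarrow W-\eta\sum_{i=1}^b v_i\nabla\ell(z_i,W),\qquad \sum_{i=1}^b v_i=1. \tag{1}$$

In WSGD$(q,r)$, the $qb$ examples with the smallest losses get weight $r$, the others get weight $1$, and the weights are normalized. The number $r$ may be negative. When the normalized weights increase with the loss, (1) is a stochastic gradient step for a distributionally robust loss. [DRO] reports better test accuracy than SGD, gives a convergence guarantee for strongly convex losses, and asks for algorithms that exploit non-isotropic gradient noise. It leaves its central question open: can reweighting provably take a network to a good minimum that SGD does not reach?

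We show that it can, by the following mechanism. With Gaussian inputs, the error of a network of fixed width depends on finitely many inner products. Over $d$ steps of size $1/d$, mini-batch noise makes these inner products fluctuate by only $O(d^{-1/2})$. Rank weights change the *mean* gradient, so redrawing them produces fluctuations of constant size. The difficulty is that the ranks see a single scalar per example. It is not clear that they can move all the inner products independently. We prove that they can.

Our results concern Gaussian inputs, noiseless labels from a generic bias-free ReLU teacher, and a norm-bounded bias-free two-layer student with $m\ge4$ neurons and fixed output signs. The contributions are as follows.

- Rank weights can move the inner products in every direction, at all nondegenerate states outside a set of codimension two (Theorem 1).
- Randomly switched WSGD, with a small perturbation, visits an $\varepsilon$-global minimizer after $O(d)$ examples from any starting point (Theorem 2). If the teacher is in the student class, its last iterate has error $\varepsilon$ after $O(d\log(1/\varepsilon))$ examples (Theorem 3).
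- On an explicit instance, weights that ignore the current batch need $e^{\Omega(d)}$ steps, for every schedule of nonnegative learning rates up to the same bound and any number of restarts (Theorem 4).

The constants in the upper bounds come from compactness. They depend on the teacher and may be very large.

## 2 Related Work

Rank-based weights appear in the average top-$k$ loss (Fan et al., 2017), Ordered SGD (Kawaguchi & Lu, 2020), spectral risk minimization (Mehta et al., 2023) and dynamic data pruning (Jin et al., 2026). These works optimize one fixed rank-weighted objective, and their guarantees of global optimality assume convexity.

The description of online SGD by inner products goes back to Saad & Solla (1995); see Ben Arous et al. (2022) for a general theory. Two-layer teachers can be recovered by gradient descent after a tensor initialization (Zhong et al., 2017), with a specially designed objective (Ge et al., 2018), or, for orthogonal teachers, approximately by a much wider student (Li et al., 2020). Chen et al. (2021) learn deep bias-free ReLU networks by a spectral method that filters examples by their residuals, and Damian et al. (2025) treat general multi-index models. Learnability from nearly $d$ examples is thus known, in several cases with explicit constants. To our knowledge, global convergence at the exact width, from every starting point, by reweighted gradients of the ordinary squared loss, is new.

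Batch reuse and changes of the loss can speed up the escape from flat saddles (Dandi et al., 2024; Lee et al., 2024; Joshi et al., 2024). Higuchi et al. (2026) analyze a related effect of label-dependent weights. These gains are polynomial in $d$. Isotropic noise escapes strict saddles (Ge et al., 2015), but its general guarantees for crossing barriers are exponential in the dimension (Raginsky et al., 2017).

Local reachability under freely chosen weights on a fixed training set is studied in arXiv:2612.47272, Appendix R. Here the examples are fresh, the weights see only ranks, and the conclusion is global.

We borrow several tools. Passing from controllability to hitting probabilities is standard for randomly switched flows (Bakhtin & Hurth, 2012). The perturbation is the shrink-and-perturb step of Ash & Adams (2020). Lemma 1 is an instance of the classical independence argument for iterated integrals (Chen, 1977; Deneufchâtel et al., 2011). The local part of Theorem 3 follows the idea of Zhong et al. (2017), and Theorem 4 uses the drift method of Hajek (1982). We prove all the versions that we need.

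## 3 Notation and Preliminaries

An example is $z=(x,y)$ with $x\sim N(0,I_d)$ and $y=h(Vx)$. The matrix $V\in\mathbb R^{k\times d}$ has orthonormal rows. The function $h$ is a bias-free ReLU network that does not depend on $d$. It is continuous and linear on each of finitely many full-dimensional polyhedral cones that partition $\mathbb R^k$. Let $\mathcal G$ be the set of its gradients on these cones. Since $h$ depends only on the projection onto the span of $\mathcal G$, we may assume that $\mathcal G$ spans $\mathbb R^k$.

**Assumption 1.** *The set $\mathcal G$ contains $0$, and distinct elements of $\mathcal G$ have distinct norms.*

For any layered architecture with $k$ neurons in its first layer, this holds for almost all weights (Lemma 4).

The student is

$$f_W(x)=\sum_{j=1}^m a_j\langle w_j,x\rangle_+,\qquad W\in\mathcal W=\{W\in\mathbb R^{m\times d}:\ \|w_j\|\le B\text{ for all }j\},$$

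with fixed signs $a_j\in\{\pm1\}$. We write $e=f_W(x)-y$ for the residual, $\ell=e^2/2$ for the loss, and $R^*=\min_{\mathcal W}R$. The projection onto $\mathcal W$ is $\Pi$, and matrix norms are Frobenius norms. A *random initialization* has independent rows $\nu_jg_j/\sqrt d$, where $g_j\sim N(0,I_d)$ and $\nu_j$ is uniform on $[B/2,B]$.

**Definition 1.** *The state of $W$ is $\Gamma(W)=(Q,M)=(WW^\top,WV^\top)$.*

States lie in the space $\mathcal T$ of pairs formed by a symmetric $m\times m$ matrix and an $m\times k$ matrix. We always take $d\ge k+m$. The states of $\mathcal W$ then fill the compact convex set

$$\mathcal K=\{(Q,M):\ Q\succeq MM^\top,\ Q_{jj}\le B^2\},$$

whose interior $\mathcal K^\circ$ is given by the strict inequalities. The state determines the law of $(Wx,Vx)$. Hence $R$ is a continuous function on $\mathcal K$ that does not depend on $d$.

## 4 Connection between Loss Ranks and Controllability

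Let $T(s)=\mathbb P(|e|>s)$. For a polynomial $p$, define

$$D_p(W)=\mathbb E\big[p(T(|e|))\,e\,\nabla_Wf_W\big],\qquad X_p(\Gamma)=-\big(D_pW^\top+WD_p^\top,\ D_pV^\top\big).$$

Thus $X_p$ is the velocity of the state when $W$ moves along $-D_p$. SGD corresponds to $p=1$. By Lemma 6, the mean gradient of WSGD$(l/b,r)$ is $D_p$ with

$$p=1+\theta\,\pi_{b,l},\qquad \theta=\frac{1-r}{lr+b-l}, \tag{2}$$

where $\pi_{b,1},\dots,\pi_{b,b-1}$ form a basis of the polynomials of degree less than $b$ with $\int_0^1\pi=0$. As $r$ varies, $\theta$ takes every real value except $-1/l$.

**Theorem 1.** *Let Assumption 1 hold and let $m\ge4$. There is a set $\Omega$, obtained from $\mathcal K^\circ$ by removing finitely many affine subspaces of codimension two, such that*

$$\Big\{X_p(\Gamma):\ p\text{ a polynomial},\ \int_0^1p=0\Big\}=\mathcal T\qquad\text{for every }\Gamma\in\Omega .$$

If some direction were missing, a nontrivial change of the state would preserve the law of the loss to first order. This law is a sum of Gaussian integrals over polyhedra. Such integrals satisfy so few linear relations that the change must preserve the slope of the residual on every linear piece, apart from ties. The slopes in turn determine the state.

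The codimension matters. Since $\Omega$ is connected, the exceptional states cannot separate one basin from another.

## 5 Switching Weighted SGD

The weights that produce a given direction depend on the unknown teacher. Algorithm 1 therefore draws them at random, and does so less often when the loss is small. Every gradient step uses a fresh batch and is followed by $\Pi$.

---

**Algorithm 1** Switching WSGD

**Require:** $W_0\in\mathcal W$, perturbation level $\sigma\in(0,1]$.

Set $W=W_0$. For rounds $n=1,2,\dots$:

1. Draw one example $z$. With probability $\min\{1,\ell(z,W)\}$ the round is *exploring*. Otherwise it is *plain*.
2. In a plain round, take $d$ steps of SGD with batch size $1$ and learning rate $1/(4md)$.
3. In an exploring round:
   - Draw $\rho$ uniformly from $[1-\sigma,1]$ and a random initialization $W'$. Set $W\leftarrow\Pi(\rho W+\sqrt{1-\rho^2}\,W')$.
   - Draw $b\ge2$ with probability $2^{1-b}$, $l$ uniformly from $\{1,\dots,b-1\}$, and $r\sim N(0,1)$. These determine $v$ up to a permutation.
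   - Draw $\tau$ uniformly from $[0,\|v\|_1^{-2}]$. Take $d$ steps of WSGD$(l/b,r)$ with learning rate $\tau/d$.
4. Record $W_n=W$.

---

A round uses at most $3d+1$ examples on average. The level $\sigma$ may be arbitrarily small, because the perturbation is needed only to move the state into $\Omega$. The algorithm uses weights that favor large losses as well as weights that favor small ones.

## 6 Theoretical Analysis

### 6.1 Generalization Guarantee of WSGD

**Theorem 2.** *Let Assumption 1 hold and let $m\ge4$. For every $\varepsilon>0$ there is $C=C(h,a,B,\sigma,\varepsilon)$ such that, for all $d\ge C$, all $V$, all $W_0\in\mathcal W$ and all $N$, Algorithm 1 satisfies*

$$\mathbb P\Big(\min_{n\le N}R(W_n)\ge R^*+\varepsilon\Big)\le 2\exp(-N/C).$$

A constant number of rounds, hence $O(d)$ examples, therefore suffices. The student need not be able to represent the teacher. The losses are uniformly sub-exponential, so $O(\varepsilon^{-2}\log N)$ validation examples select a good iterate at any fixed confidence.

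When the student can represent the teacher, no selection is needed.

**Theorem 3.** *Let $m\ge4$ and $y=f_{W^*}(x)$ with $W^*\in\mathcal W$. Suppose that the rows of $W^*$ are linearly independent and that the $2^m$ numbers $\|\sum_{j\in A}a_jw_j^*\|$, $A\subseteq[m]$, are distinct. For every $\delta\in(0,1)$ there is $C=C(W^*W^{*\top},a,B,\sigma,\delta)$ with the following property. For all $d\ge C$ and $W_0\in\mathcal W$, with probability at least $1-\delta$,*

$$\|W_n-\widetilde W\|\le C\exp(-n/C)\qquad\text{for all }n,$$

*where $\widetilde W$ is obtained from $W^*$ by permuting neurons of equal sign.*

### 6.2 Comparison with SGD

Call a training process *loss-blind* if it starts from a projected random initialization and makes moves of two kinds, each followed by $\Pi$:

- a perturbation $W\leftarrow\rho W+\sqrt{1-\rho^2}\,W'$ with any $\rho\in[0,1]$;
- a step (1) on a fresh batch of any size, with $\sum_iv_i=1$ and $0\le\eta\le1/(d\|v\|_1^2)$.

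The choices of $\rho,b,v,\eta$ may depend on the whole past, but not on the new batch or on $W'$. This covers SGD, restarts ($\rho=0$), and the random generator $G_2$ of [DRO]. It also covers Algorithm 1 with its weights assigned in random order.

**Theorem 4.** *Let $m\ge4$ and $a_j=1$ for all $j$. There are $B,\varepsilon,c>0$ and a two-layer teacher with ten neurons satisfying Assumption 1 such that the following holds for all $d\ge1/c$. For every loss-blind process, with probability at least $1-\exp(-cd)$, each of the first $\exp(cd)$ iterates has $R(W)\ge R^*+\varepsilon$.*

Theorem 2 applies to this instance. There, assigning the same weights by rank instead of at random reduces the number of examples from exponential to linear in $d$.

## 7 Discussion and Conclusion

We have proved a form of the principle suggested by [DRO]: changing the distribution over the data can carry training out of bad basins. In our Gaussian model, the loss ranks control every parameter on which the error depends, and random switching searches these parameters in a number of rounds independent of the dimension.

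The search is not guided, and we do not claim efficiency in the width. Assumption 1 excludes symmetric teachers, including the orthonormal teacher of Safran & Shamir (2018), although it admits teachers arbitrarily close to them. In Theorem 4 the norm bound is small and the student cannot represent the teacher. That theorem does not cover negative learning rates or other losses. Biases, label noise, and the use of nonnegative weights alone remain open.

## References

- [DRO] Distributionally robust optimization leads to better generalization: on SGD and beyond. Manuscript.
- J. Ash, R. Adams. On warm-starting neural network training. NeurIPS, 2020.
- Y. Bakhtin, T. Hurth. Invariant densities for dynamical systems with random switching. Nonlinearity, 2012.
- G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD. NeurIPS, 2022.
- K.-T. Chen. Iterated path integrals. Bull. Amer. Math. Soc., 1977.
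- S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- A. Damian, J. Lee, J. Bruna. The generative leap. 2025.
- Y. Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.
- M. Deneufchâtel, G. Duchamp, V. Hoang Ngoc Minh, A. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. CAI, 2011.
- Y. Fan, S. Lyu, Y. Ying, B. Hu. Learning with average top-k loss. NeurIPS, 2017.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points. COLT, 2015.
- R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab., 1982.
- R. Higuchi et al. How neural reward models learn features for policy optimization. arXiv:2605.24749, 2026.
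- C. Jin et al. OrderDP. arXiv:2606.08574, 2026.
- N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
- K. Kawaguchi, H. Lu. Ordered SGD. AISTATS, 2020.
- J. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
- Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. COLT, 2020.
- Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272.
- R. Mehta et al. Stochastic optimization for spectral risk measures. AISTATS, 2023.
- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. COLT, 2017.
- D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E, 1995.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
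- K. Zhong et al. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

## A Some Properties of the Loss Distribution

For a word $\omega$ whose letters are positive real numbers, define

$$I_\emptyset=1,\qquad I_{c\omega}(s)=\int_0^s\exp(-ct^2)\,I_\omega(t)\,dt .$$

Let $\mathcal A$ be the real span of these functions. Let $\mathcal R$ be the ring of finite sums $\sum_{c\in\mathbb R}F_c(s)\exp(-cs^2)$ with rational $F_c$. Comparing growth at infinity shows that this representation is unique.

**Lemma 1.** *The functions $I_\omega$ are linearly independent over $\mathcal R$. Consequently, if a finite sum $\sum_c\exp(-cs^2)(sA_c+B_c)$ with $A_c,B_c\in\mathcal A$ vanishes for $s>0$, then every $A_c$ is zero.*

*Proof.* A nonzero ideal of $\mathcal R$ that is closed under differentiation contains $1$. Indeed, take a nonzero element with the fewest terms and divide by one of its terms, which is a unit. The derivative of the result has fewer terms, so it vanishes, and the result equals $1$.

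Suppose there is a nontrivial relation $\sum_\omega f_\omega I_\omega=0$. Restrict to its finite alphabet, and order words by length and then lexicographically. Let $\omega^*$ be the smallest word that is the largest word of a nontrivial relation. Clearly $\omega^*\ne\emptyset$. Differentiating a relation gives a relation with coefficients

$$f_\omega'+\sum_cf_{c\omega}\exp(-cs^2). \tag{3}$$

The coefficients of $I_{\omega^*}$ in relations supported on words $\le\omega^*$ thus form a nonzero ideal closed under differentiation. We may therefore take $f_{\omega^*}=1$.

The differentiated relation then involves only words smaller than $\omega^*$, so all the expressions (3) vanish. In particular, $f_\omega$ is constant whenever $\omega$ has the length of $\omega^*$. Write $\omega^*=c\omega$, and let $F\exp(-cs^2)$ be the component of $f_\omega$ with exponent $c$. Then (3) gives $F'-2csF=-1$.

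No rational function solves this equation. A pole of $F$ produces a pole on the left, a nonzero polynomial produces a polynomial of positive degree, and $F=0$ fails. This proves independence. The consequence follows by expanding $A_c$ and $B_c$ in the $I_\omega$. $\square$

Let $\mu$ denote the standard Gaussian measure on the Euclidean space under consideration.

**Lemma 2.** *Let $P$ be a polyhedron and $u$ a vector. For $s>0$, the function $\mu(sP)$ belongs to $\mathcal A$, and $\int_{sP}\langle u,x\rangle\,d\mu$ is a finite sum $\sum_c\exp(-cs^2)B_c(s)$ with $B_c\in\mathcal A$.*

*Proof.* We use induction on the dimension. The claims are trivial if $P$ is the whole space or has empty interior. Otherwise, let each facet $F$ lie in $\{\langle n_F,x\rangle=t_F\}$, where $n_F$ is the outward unit normal. Put $F'=F-t_Fn_F\subset n_F^\perp$. The divergence theorem gives

$$\frac{d}{ds}\mu(sP)=\frac1{\sqrt{2\pi}}\sum_Ft_F\exp(-s^2t_F^2/2)\,\mu(sF'),$$

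$$\int_{sP}\langle u,x\rangle\,d\mu=-\frac1{\sqrt{2\pi}}\sum_F\langle u,n_F\rangle\exp(-s^2t_F^2/2)\,\mu(sF').$$

By induction, $\mu(sF')\in\mathcal A$. Terms with $t_F=0$ vanish in the first formula, so integrating it proves the first claim. The second formula proves the other. $\square$

**Lemma 3** (Rigidity of slopes). *Let full-dimensional polyhedral cones $C_1,\dots,C_N$ partition $\mathbb R^n$ up to their boundaries. Suppose $e=\langle\alpha_i,x\rangle$ and $g=\langle\alpha_i',x\rangle$ on the interior of $C_i$, and*

$$\mathbb E[\varphi(|e|)\,e\,g]=0\qquad\text{for all }\varphi\in C_c(0,\infty).$$

*Let $\lambda>0$ be one of the slopes $\|\alpha_i\|$. If $\langle\alpha_i,\alpha_i'\rangle$ has the same value for all $i$ with $\|\alpha_i\|=\lambda$, then this value is zero.*

*Proof.* Put $\lambda_i=\|\alpha_i\|$. Cones with $\lambda_i=0$ do not contribute. For the others and $\varsigma\in\{\pm1\}$, let

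$$P_{i,\varsigma}=\{x'\in\alpha_i^\perp:\ x'+\varsigma\alpha_i/\lambda_i^2\in C_i\}.$$

The slice of $C_i$ on which $e=\varsigma s$ is $\varsigma s\alpha_i/\lambda_i^2+sP_{i,\varsigma}$. Apply Fubini's theorem along $\alpha_i$. Since $\varphi$ is arbitrary and the slice integrals are continuous, for all $s>0$ we obtain

$$\sum_{i,\varsigma}\frac1{\lambda_i}\exp\Big(-\frac{s^2}{2\lambda_i^2}\Big)\Big[s\,\frac{\langle\alpha_i,\alpha_i'\rangle}{\lambda_i^2}\,\mu(sP_{i,\varsigma})+\varsigma\int_{sP_{i,\varsigma}}\langle\alpha_i',x'\rangle\,d\mu\Big]=0 .$$

By Lemma 2 this has the form in Lemma 1, and only the first term in the bracket contributes to the $A_c$. Taking $c=1/(2\lambda^2)$ gives

$$\sum_{i:\lambda_i=\lambda}\langle\alpha_i,\alpha_i'\rangle\big(\mu(sP_{i,1})+\mu(sP_{i,-1})\big)=0 .$$

Each factor in parentheses is positive because $C_i$ has nonempty interior. The claim follows. $\square$

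**Lemma 4.** *Fix a layered bias-free ReLU architecture on $\mathbb R^k$ with $k$ neurons in its first layer. Assumption 1 holds for Lebesgue-almost all weights.*

*Proof.* The first-layer matrix $U$ is almost surely invertible. All its neurons are then inactive on some open cone, so $0\in\mathcal G$.

Each activation pattern gives a gradient $U^\top\gamma$, where $\gamma$ is a vector of polynomials in the upper weights with nonnegative coefficients. If $\gamma\ne\gamma'$ as polynomials, both $\gamma-\gamma'$ and $\gamma+\gamma'$ are nonzero. Hence

$$\|U^\top\gamma\|^2-\|U^\top\gamma'\|^2=(\gamma-\gamma')^\top UU^\top(\gamma+\gamma')$$

is a nonzero polynomial. There are finitely many patterns, so almost all weights avoid the zeros of these polynomials. $\square$

## B Proof of the Theorems

### B.1 Proof of Theorem 1

For $A\subseteq[m]$, let $a_A\in\mathbb R^m$ have entries $a_j\mathbb I_{[j\in A]}$. For $\beta\in\mathcal G$, define the affine function of the state

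$$S_{A,\beta}(\Gamma)=\|W^\top a_A-V^\top\beta\|^2=a_A^\top Qa_A-2a_A^\top M\beta+\|\beta\|^2. \tag{4}$$

These functions are pairwise distinct: the coefficient of $Q$ determines $A$, and the constant determines $\beta$. Each equation $S_{A,\beta}=S_{A',\beta'}$ between distinct pairs therefore defines a hyperplane or the empty set. Let $\Omega$ consist of the points of $\mathcal K^\circ$ that lie on at most one of the resulting distinct hyperplanes.

*Step 1: a hyperplane determines $\{A,A'\}$.* If $A=A'$, its equation has no term in $Q$. The coefficient of $M$ is proportional to $a_A(\beta-\beta')^\top$, whose nonzero rows identify $A$.

If $A\ne A'$, the coefficient of $Q$ is proportional to $a_Aa_A^\top-a_{A'}a_{A'}^\top$. Its diagonal identifies $A\setminus A'$ and $A'\setminus A$ up to exchange. One of these sets is nonempty, say $j\in A\setminus A'$. The support of row $j$ is $A$, and this also determines $A'$.

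Hence, at a point of $\Omega$, at most two subsets of $[m]$ take part in ties among the numbers (4).

*Step 2: a missing direction preserves the loss distribution.* Fix $\Gamma\in\Omega$ and realize it with $d=k+m$. The rows of $W$ and $V$ form a basis, so the differential

$$J\Delta=(\Delta W^\top+W\Delta^\top,\ \Delta V^\top)$$

maps onto $\mathcal T$. Suppose $\Lambda\in\mathcal T$ is orthogonal to $X_p=-JD_p$ for all $p$ with $\int_0^1p=0$. Put

$$\Delta=J^*\Lambda,\qquad(\dot Q,\dot M)=J\Delta,\qquad g=\langle\nabla_Wf_W,\Delta\rangle .$$

Then $\mathbb E[p(T(|e|))\,e\,g]=0$ for these polynomials. By uniform approximation, the same holds for every continuous $p$ with integral zero.

The residual is positively homogeneous and not identically zero, so $T$ is continuous and strictly decreasing on $(0,\infty)$. The residual vanishes on the open cone where all student neurons are inactive and the teacher has gradient $0$. Thus $T(0)<1$.

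Given $\varphi\in C_c(0,\infty)$, define $p=\varphi\circ T^{-1}$ on $(0,T(0))$. Extend it continuously to $[0,1]$, using the interval $(T(0),1]$ to make the integral zero. The extension affects only points with $e=0$. Therefore $\mathbb E[\varphi(|e|)\,e\,g]=0$.

*Step 3: the slopes determine the state.* Since $x\mapsto(Wx,Vx)$ is invertible, each active set $A$ meets each cone of the teacher in a full-dimensional cone. There $e$ and $g$ have gradients $\alpha=W^\top a_A-V^\top\beta$ and $\alpha'=\Delta^\top a_A$, and

$$2\langle\alpha,\alpha'\rangle=\dot S_{A,\beta}:=a_A^\top\dot Qa_A-2a_A^\top\dot M\beta .$$

If $A$ is nonempty, then $\alpha\ne0$. If it also takes part in no tie, Lemma 3 gives $\dot S_{A,\beta}=0$ for every $\beta$. For $A=\emptyset$ this is trivial.

For fixed $\beta$, the map $A\mapsto\dot S_{A,\beta}$ is a multilinear polynomial of degree at most two on $\{0,1\}^m$. By Step 1 it is nonzero at no more than two points. A nonzero polynomial of this kind is nonzero at no fewer than $2^{m-2}\ge4$ points, because it stays nonzero when the variables outside a monomial of top degree are fixed. So $\dot S_{A,\beta}=0$ for all $A$ and $\beta$.

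Taking $\beta=0$ and $|A|\le2$ gives $\dot Q=0$. Since $\mathcal G$ spans $\mathbb R^k$, we then get $\dot M=0$. Thus $JJ^*\Lambda=0$, and $\Lambda=0$ because $J$ is onto. The set in the theorem is a linear subspace, so it equals $\mathcal T$. $\square$

### B.2 Proof of Theorem 2

**Lemma 5.** *Let Assumption 1 hold, let $m\ge4$, and let $O$ be a nonempty relatively open subset of $\mathcal K$ containing every state with $R=0$. There is $C$, independent of $d$, such that for $d\ge C$ and every $W_0$,*

$$\mathbb P\big(\Gamma(W_n)\notin O\text{ for all }n\le N\big)\le2\exp(-N/C).$$

*Proof.* First suppose that all rounds are exploring. Call $\Gamma\in\mathcal K$ *good* if it has a neighborhood and constants $n,d_0,c>0$ with the following property. For $d\ge d_0$, from every $W$ with state in that neighborhood, the process visits $O$ within $n$ rounds with probability at least $c$.

The good states form a relatively open set containing $O$. This set meets $\Omega$, because $\Omega$ is dense in $\mathcal K$.

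*Step 1: every state in $\Omega$ is good.* Since $\Omega$ is connected, it suffices to show that a limit $\Gamma_0\in\Omega$ of good states is good. By Theorem 1 there is $b$ such that the vectors $X_{\pi_{b,l}}(\Gamma_0)$ span $\mathcal T$. Hence, for a large $\theta_0$, every unit vector $u\in\mathcal T$ satisfies

$$\max_{l,\pm}\langle X_{1\pm\theta_0\pi_{b,l}}(\Gamma_0),u\rangle\ge4 .$$

By continuity, the maximizing choice still gives an inner product of at least $3$ when $\pm\theta_0$ is replaced by any $\theta$ in a small interval around it, and $\Gamma_0$ by any state in a closed ball of radius $4\varrho$ around it. The intervals and $\varrho$ can be chosen independently of $u$, with the ball inside $\mathcal K^\circ$.

Choose a good $\Gamma_1$ within $\varrho$ of $\Gamma_0$. Let the ball of radius $\delta$ around $\Gamma_1$ witness its goodness. Suppose the current state $\Gamma$ satisfies $\delta\le\|\Gamma_1-\Gamma\|\le2\varrho$, and let $u$ point from $\Gamma$ to $\Gamma_1$.

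Fix a small $\tau_0>0$. By Lemmas 7 and 8, the following events occur together with probability bounded below, uniformly in $\Gamma$ and in large $d$:

- the perturbation moves the state by at most $\tau_0/4$, to a state $\Gamma'$;
- the round draws $b$, the index $l$ and the interval for $\theta$ associated with $u$, and some $\tau\in[\tau_0/2,\tau_0]$;
- the gradient steps move the state by $\tau X_p(\Gamma')$, up to an error of at most $\tau$.

The total displacement $Z$ then satisfies $\langle Z,u\rangle\ge2\tau-\tau_0/4\ge3\tau_0/4$ and $\|Z\|\le C_1\tau_0$, with $C_1$ independent of $\tau_0$. The squared distance to $\Gamma_1$ decreases by at least

$$\tfrac32\delta\tau_0-C_1^2\tau_0^2\ge\delta\tau_0$$

when $\tau_0$ is small. Starting within $\varrho$ of $\Gamma_0$, at most $\lceil4\varrho^2/(\delta\tau_0)\rceil$ such rounds bring the state within $\delta$ of $\Gamma_1$. By the Markov property, $\Gamma_0$ is good.

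*Step 2: every state in $\mathcal K$ is good.* For $\Gamma=(Q,M)$, put

$$H_{\rho,\nu}(\Gamma)=\big(\rho^2Q+(1-\rho^2)\operatorname{diag}(\nu_j^2),\ \rho M\big). \tag{5}$$

This lies in $\mathcal K^\circ$ if $\rho<1$ and $B/2<\nu_j<B$. The difference of two distinct functions (4), evaluated at (5), is a polynomial in $(\rho,\nu)$. At $\rho=0$ it equals

$$\sum_{j\in A}\nu_j^2-\sum_{j\in A'}\nu_j^2+\|\beta\|^2-\|\beta'\|^2,$$

which is not identically zero by Assumption 1. Hence $H_{\rho,\nu}(\Gamma)\in\Omega$ for almost all admissible $(\rho,\nu)$.

Fix one such pair in the interior of the admissible range. A round draws a nearby pair, $b=2$, a bounded $\theta$ and a small $\tau$ with positive probability. By Lemmas 7 and 8, from any state close to $\Gamma$ it then ends in a prescribed neighborhood of $H_{\rho,\nu}(\Gamma)$ with probability bounded below, for large $d$. By Step 1, $\Gamma$ is good. By compactness, one triple $(n,d_0,c)$ works on all of $\mathcal K$.

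*Step 3: plain rounds.* In Algorithm 1, a round is exploring with conditional probability $\mathbb E\min\{1,\ell\}$. This continuous function of the state is positive on the compact set $\mathcal K\setminus O$, so it is at least some $c'>0$ there. Until $O$ is reached, the transition kernel dominates $c'$ times the exploring kernel. From any point, $O$ is therefore visited within $n$ rounds with probability at least $c(c')^n$. Iterating proves the lemma. $\square$

Theorem 2 is Lemma 5 with $O=\{R<R^*+\varepsilon\}$. $\square$

### B.3 Proof of Theorem 3

The gradients of the teacher are the sums $\sum_{j\in A}a_jw_j^*$, so Assumption 1 holds.

*Zeros of the risk.* Suppose $f_W=f_{W^*}$. The teacher has a kink on each of $m$ distinct hyperplanes, so each of them carries exactly one student neuron. Comparing the jumps of the gradient shows that this neuron has the same output sign as the teacher's neuron, and weight $\pm w_j^*$. Since $(-t)_+=t_+-t$, the neurons with reversed weight satisfy $\sum a_jw_j^*=0$. By independence there are none. The zeros of $R$ are therefore exactly the permuted copies $\widetilde W$.

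*Local contraction.* Let $\Delta=W-\widetilde W$ and

$$L(x)=\sum_ja_j\,\mathbb I_{[\langle\widetilde w_j,x\rangle>0]}\,\langle\Delta_j,x\rangle .$$

Both $e$ and $\langle\nabla_Wf_W,\Delta\rangle$ differ from $L$ by at most

$$\sum_j|\langle\Delta_j,x\rangle|\;\mathbb I_{[|\langle\widetilde w_j,x\rangle|\le|\langle\Delta_j,x\rangle|]} .$$

By the Cauchy–Schwarz inequality, this has $L^2$ norm $o(\|\Delta\|)$, uniformly in $d$.

The quadratic form $\mathbb EL^2$ is positive definite in $\Delta$, because each neuron is the only active one on some open cone. By rotation invariance, its smallest eigenvalue can be computed in dimension $2m$. Hence there are $D_0,c>0$, independent of $d$, such that

$$\langle\nabla R(W),\Delta\rangle\ge\tfrac12\mathbb Ee^2\ge c\|\Delta\|^2\qquad\text{if }\|\Delta\|\le D_0 .$$

By homogeneity, $\mathbb E\|\nabla\ell\|^2\le m\,\mathbb E[e^2\|x\|^2]=m(d+2)\mathbb Ee^2$. The projection does not increase $\|\Delta\|$. So in this ball a plain step with $\eta=1/(4md)$ satisfies

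$$\mathbb E\|\Delta^+\|^2\le\|\Delta\|^2-\eta\,\mathbb Ee^2+\eta^2m(d+2)\,\mathbb Ee^2\le(1-c\eta)\|\Delta\|^2 .$$

Run only plain steps from $\|\Delta_0\|\le D_1$, where $3D_1^2/\delta<D_0^2$. The process $(1-c\eta)^{-t}\|\Delta_t\|^2$, stopped on leaving the ball, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/3$,

$$\|\Delta_t\|^2\le(3D_1^2/\delta)(1-c\eta)^t\qquad\text{for all }t. \tag{6}$$

Couple Algorithm 1 to this run until its first exploring round. Given the run, each round explores with probability at most $R\le m\|\Delta\|^2/2$. Under (6), these probabilities sum to at most $C_2D_1^2/\delta$, with $C_2$ independent of $d$. Choose $D_1$ so that this is at most $\delta/3$.

*Reaching the ball.* The distance from $W$ to the set of permuted copies is a continuous function of the state. Apply Lemma 5 to the set where it is less than $D_1$. This set is reached within a constant number of rounds with probability at least $1-\delta/3$. Finally, $(1-c\eta)^d\le\exp(-c/(4m))$ and $\mathcal W$ is bounded, so (6) gives the theorem. $\square$

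### B.4 Proof of Theorem 4

*The teacher.* Take $k=10$. Let $u_1,u_2,u_3$ be the first three rows of $V$, and put $u_4=(u_1+u_2)/\sqrt2$ and $u_5=(u_1-u_2)/\sqrt2$. Define

$$y_0=\sum_{i=1}^5c_i|\langle u_i,x\rangle|,\qquad(c_1,\dots,c_5)=(99,\ 99,\ \tfrac52,\ -100,\ -100).$$

This is a network with ten ReLU neurons. Let $F(w)=\mathbb E[y_0\langle w,x\rangle_+]$, $\hat w=w/\|w\|$ and $t_i=\langle u_i,\hat w\rangle$. The standard two-dimensional Gaussian integral gives

$$\pi\nabla F(w)=\sum_ic_i\Big(\arcsin(t_i)\,u_i+\sqrt{1-t_i^2}\;\hat w\Big),\qquad\pi F(\hat w)=\sum_ic_i\psi(t_i),$$

where $\psi(t)=\sqrt{1-t^2}+t\arcsin t\in[1,\pi/2]$. In particular,

$$\pi F(u_1)=\tfrac52+99(1+\tfrac\pi2)-100\sqrt2\,(1+\tfrac\pi4)>4.5 .$$

For a small absolute constant $\delta>0$, consider the region

$$\mathcal U=\{w:\ B/4\le\|w\|\le B,\ \ |\langle u_1,w\rangle|\le\delta B,\ \ |\langle u_2,w\rangle|\le\delta B\}.$$

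On $\mathcal U$ we have $t_i=O(\delta)$ for $i\ne3$. Also $\sum_{i\ne3}c_i=-2$ and $\sum_{i\ne3}c_it_iu_i=-t_1u_1-t_2u_2$. Therefore, for $i=1,2$,

$$\pi\langle u_i,\nabla F(w)\rangle=t_i\Big(-3+\tfrac52\sqrt{1-t_3^2}\Big)+O(\delta^3),\qquad\pi F(\hat w)=\tfrac52\psi(t_3)-2+O(\delta^2).$$

Fix $\delta$ so small that on $\mathcal U$, for $u\in\{\pm u_1,\pm u_2\}$,

$$\tfrac18\le F(\hat w)\le\tfrac2\pi,\qquad\langle u,\nabla F(w)\rangle\le-\tfrac\delta{16}\quad\text{if }\langle u,w\rangle\ge\tfrac{\delta B}2 .$$

Set $B=\delta/(100m)$. By Lemma 4, we can perturb the ten neurons within the row space of $V$ to obtain a teacher $y$ satisfying Assumption 1 with $\|y-y_0\|_{L^2}\le\delta/100$. Since $\|f_W\|_{L^2}\le mB$, we have $\|\nabla_{w_j}R+\nabla F(w_j)\|\le\delta/50$. Thus, for $w_j\in\mathcal U$,

$$\langle\hat w_j,-\nabla_{w_j}R\rangle\ge\tfrac1{10},\qquad\langle u,-\nabla_{w_j}R\rangle\le-\tfrac\delta{25}\quad\text{if }\langle u,w_j\rangle\ge\tfrac{\delta B}2. \tag{7}$$

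Expand $R=\frac12\mathbb Ey^2-\mathbb E[yf_W]+\frac12\mathbb Ef_W^2$ and compare with the student whose rows all equal $Bu_1$. If every row of $W$ is in $\mathcal U$, then

$$R(W)-R^*\ge mB\Big(\frac{2.5}\pi-\frac\delta{50}\Big)-\frac{m^2B^2}4\ge\frac{mB}2=:\varepsilon .$$

*The process stays in $\mathcal U$.* Let $\kappa=\kappa_0d$ for a small constant $\kappa_0$. For each row $w$, consider the five functions

$$\Phi_u=\exp\big(\kappa(\langle u,w\rangle-\delta B/2)\big),\qquad\Psi=\exp\big(\kappa(B^2/8-\|w\|^2)\big).$$

We claim that, while all rows are in $\mathcal U$, a move increases the conditional expectation of each function by at most $2$. The projection adds at most $1$, so it suffices to prove a bound of $1$ before projecting.

Consider a gradient step with increment $\xi$ in this row. For a unit vector $u'$ determined by the past, $e\,\mathbb I_{[\langle w,x\rangle>0]}\langle u',x\rangle$ has bounded sub-exponential norm. The weights are independent of the batch, and $\kappa\eta\|v\|_1^2\le\kappa_0$. For $0\le t\le2\kappa$ and small $\kappa_0$, this gives

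$$\mathbb E\exp(t\langle u',\xi\rangle)\le\exp\Big(t\eta\big(\langle u',-\nabla_wR\rangle+C\kappa_0\big)\Big).$$

If $\Phi_u\ge1$, then (7) yields $\mathbb E\Phi_u^+\le\Phi_u$. Otherwise $\mathbb E\Phi_u^+\le2\Phi_u\le\Phi_u+1$. Since $\|w+\xi\|^2\ge\|w\|^2+2\langle w,\xi\rangle$, the first part of (7) also yields $\mathbb E\Psi^+\le\Psi$.

Next consider a perturbation, and condition on the radius $\nu\in[B/2,B]$ of the new row. Then

$$\mathbb E\exp(\kappa\langle u,w^+\rangle)\le\exp\big(\kappa[\rho\langle u,w\rangle+(1-\rho)\kappa_0B^2]\big),$$

so $\mathbb E\Phi_u^+\le\max\{\Phi_u,1\}$ if $\kappa_0B\le\delta/2$. With $\chi=2\kappa_0(1-\rho^2)\nu^2$, we also have

$$\mathbb E\exp(-\kappa\|w^+\|^2)=(1+\chi)^{-d/2}\exp\Big(-\frac{\kappa\rho^2\|w\|^2}{1+\chi}\Big)\le\exp\Big(-\kappa\,\frac{\rho^2\|w\|^2+(1-\rho^2)\nu^2}{1+\chi}\Big).$$

The last fraction is at least $\rho^2\|w\|^2+(1-\rho^2)\nu^2(1-2\kappa_0B^2)$. This is at least $\min\{\|w\|^2,B^2/8\}$ if $\kappa_0B^2\le1/4$. Hence $\mathbb E\Psi^+\le\max\{\Psi,1\}$, and the claim is proved.

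The case $\rho=0$ shows that all five expectations are at most $2$ at initialization. When a row leaves $\mathcal U$, one of its functions exceeds $\exp(\kappa\min\{\delta B/2,B^2/16\})$. Apply Markov's inequality to the process stopped at the first exit. The probability of an exit within $N$ moves is at most

$$10m(N+1)\exp\big(-\kappa_0d\min\{\delta B/2,B^2/16\}\big).$$

Taking $N=\exp(cd)$ with a small $c$ completes the proof. $\square$

## C The Details of WSGD

**Lemma 6.** *The mean gradient of WSGD$(l/b,r)$ is $D_p$, with $p$ given by (2) and*

$$\pi_{b,l}(u)=b\,\mathbb P\big(\mathrm{Bin}(b-1,u)\le b-l-1\big)-(b-l).$$

*For $1\le l<b$, these form a basis of the polynomials of degree less than $b$ with integral zero on $[0,1]$. Each $X_p$ is a continuous function on $\mathcal K^\circ$ that does not depend on $d$.*

*Proof.* The normalized weights are

$$v_i=\frac1b+\theta\Big(\mathbb I_{[i\text{ is among the }b-l\text{ largest losses}]}-\frac{b-l}b\Big).$$

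By homogeneity, $|e|$ has no atoms in $(0,\infty)$, and examples with $e=0$ have zero gradient. Ties can therefore be ignored. Given one example, the number of larger losses has law $\mathrm{Bin}(b-1,T(|e|))$, which gives the formula.

The polynomials $\mathbb P(\mathrm{Bin}(b-1,u)=i)$ form the Bernstein basis, and each has integral $1/b$. This proves the second statement.

The matrices $D_pW^\top$ and $D_pV^\top$ are expectations of functions of $(Wx,Vx)$, so they depend only on the state. For continuity, take $W=[M,(Q-MM^\top)^{1/2}]$ and $V=[I,0]$, and use dominated convergence. Where $e(x)\ne0$, the factor $T(|e(x)|)$ converges because there are no positive atoms. Where $e(x)=0$, the integrand tends to zero. $\square$

**Lemma 7.** *Fix a compact set $N\subset\mathcal K^\circ$, the integers $b,l$, and a bounded range for $\theta$. There are $\tau_0,d_0>0$ such that the following holds for $\tau\le\tau_0$ and $d\ge d_0$. From any state $\Gamma\in N$, $d$ steps with learning rate $\tau/d$ end, with probability at least $1/2$, in a state $\Gamma^+$ with*

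$$\|\Gamma^+-\Gamma-\tau X_p(\Gamma)\|\le\tau .$$

*Proof.* Run the steps without projection, and stop on leaving a compact neighborhood $N'\subset\mathcal K^\circ$ of $N$. If $G_t$ is the weighted gradient, then

$$\Gamma_{t+1}-\Gamma_t=\frac\tau d\big(X_p(\Gamma_t)+\zeta_t\big)+\frac{\tau^2}{d^2}\big(G_tG_t^\top,0\big).$$

The $\zeta_t$ are martingale differences that involve only the vectors $(Wx_i,Vx_i)$. Hence $\mathbb E\|\zeta_t\|^2\le C$, while $\mathbb E\|G_t\|^2\le Cd$.

By the inequalities of Doob and Markov, with probability at least $1/2$ the martingale part stays below $C'\tau/\sqrt d$ and the last terms sum to at most $C'\tau^2$. On this event the state stays within $O(\tau)$ of $\Gamma$. For small $\tau$, the process is therefore not stopped and the projection is never active. Uniform continuity of $X_p$ on $N'$ gives the bound. $\square$

**Lemma 8.** *Given $(\rho,\nu)$, the state of $\rho W+\sqrt{1-\rho^2}\,W'$ differs from $H_{\rho,\nu}(\Gamma(W))$, defined in (5), by $O(d^{-1/2})$ in $L^2$, uniformly over $W\in\mathcal W$ and $(\rho,\nu)$. If $H_{\rho,\nu}(\Gamma(W))$ ranges over a compact subset of $\mathcal K^\circ$, the projection is inactive with probability tending to one.*

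*Proof.* Every entry of $W'W^\top$, of $W'V^\top$ and of $W'W'^\top-\operatorname{diag}(\nu_j^2)$ has mean zero and variance $O(1/d)$. The second statement follows from Chebyshev's inequality. $\square$
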